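# Averaged Neural Networks of Optimal Depth for Convex-Ridge Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep denoisers with 1-Lipschitz layers come with convergence guarantees, but they have been reported to lose against shallow convex-ridge regularizers. We ask how deep such a network must be to reproduce the proximal operator of a given convex-ridge regularizer. We determine exactly the smallest worst-case error that a deterministic algorithm can reach with $t$ passes through the filter bank, and we attain it with an averaged network that has skip connections. Our main result is that a plain half-averaged network of constant width comes within a factor of 2 of this error at every depth, provided that the smoothness bound is at least 2. We also find the sharp stepsize range in which unrolled gradient descent is averaged at all depths, which answers a question of Goujon et al.

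## I. Introduction

An image is often recovered from linear measurements by minimizing the sum of a data term and a convex regularizer $R$. Many solvers access $R$ only through the denoiser
$$\operatorname{prox}_R(y)=\arg\min_{x\in\mathbb R^d}\tfrac12\|x-y\|^2+R(x).$$
Plug-and-play (PnP) methods replace this map by a network $D$. Their convergence theory asks that $D$ be *$\beta$-averaged*, meaning that $D=(1-\beta)\mathrm{Id}+\beta N$ with $N$ nonexpansive and $\beta\in(0,1)$. Stability with respect to the measurements is guaranteed when $\beta\le 1/2$ [1], [2].

### A. Averaged Denoisers

The usual way to make $N$ nonexpansive is to use a *plain* network
$$N=C_t\circ\rho_t\circ C_{t-1}\circ\cdots\circ\rho_1\circ C_0,\tag{1}$$
with linear layers of norm at most 1 and pointwise 1-Lipschitz activations. Goujon et al. [1] instead learn a convex-ridge regularizer
$$R(x)=\sum_{i=1}^p\psi_i(w_i^Tx),\tag{2}$$
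whose derivatives $\sigma_i=\psi_i'$ are increasing linear splines. They call this model a CRR-NN. It outperforms their half-averaged network of the form (1), and they point to the looseness of layerwise Lipschitz bounds as a cause.

The proximal operator of (2) is only defined implicitly. Truncated gradient descent is averaged for small stepsizes [1, Prop. V.1], but it is slow. Other averaged denoisers are obtained by unrolling in [3]. Nesterov's method is faster, but its output can be exponentially sensitive to its starting point [4].

The closest result that we know for 1-Lipschitz networks is due to Murari, Furuya, and Schönlieb [5]. Using affine maps and absolute values, they approximate reflected proximal maps with error $O(t^{-1/2})$ after $t$ iterations and a width that grows linearly in $t$. They ask for faster and narrower constructions, possibly with richer elementary operations [5, Sec. 5.3.4].

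### B. The Cost of Reliability

We ask the following question. *How much accuracy is lost, at a given depth, if the proximal denoiser of a CRR-NN must be computed by a network that is certified layer by layer?*

Let $L\in(0,\infty]$ be the smoothness bound of [1, Prop. IV.1]. The answer involves
$$\varepsilon_t=\frac{\sinh h}{\sinh((2t+1)h)},\qquad \sinh h=L^{-1/2},\tag{3}$$
with $\varepsilon_t=1/(2t+1)$ for $L=\infty$. Our contributions are the following.

- **Exact Optimal Error:** With $t$ passes through the filter bank, the best worst-case error is exactly $\varepsilon_t$. An averaged network attains it (Theorems III.1 and III.4).
- **Near-Optimal Plain Networks:** A half-averaged denoiser built from (1), with constant width, has error at most $2\varepsilon_t$ for $L\ge2$ and at most $\frac\pi2\varepsilon_t$ for $L=\infty$ (Theorem III.2).
- **Sharp Limits of Gradient Steps:** We find the exact stepsize ranges in which the denoisers of [1] are averaged, or half-averaged, at all depths (Proposition V.2).

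Several ingredients are known. The network of Theorem III.1 is a Peaceman–Rachford scheme with varying steps, applied after a completion of the kind used in [6]. Varying steps give the order $1/t$ in [7] and [8], and the optimal leading constant for two-operator splitting in [9]. Constant steps give the factor $e^{-2h}$ per iteration [10]. What Theorem III.1 adds is the exact value for all $t$ and $L$, together with averagedness.

The oracle lower bound follows Nemirovsky's method [11]. Comparing a run with an ideal run that carries a small extra vector is an idea from quantum query algorithms [12], and the gradual rotation in our plain network resembles the scheme of [13].

## II. Architecture of the Denoisers

### A. General Setting

Let $W\in\mathbb R^{p\times d}$ have rows $w_i^T$. We write $\mathcal R_L$ for the class of models (2) with $\|W\|\le1$ and increasing $L$-Lipschitz functions $\sigma_i$. Any regularization strength is absorbed into the profiles.

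A CRR-NN belongs to $\mathcal R_L$ with $L=\|W^T\operatorname{diag}(\|\sigma_i'\|_\infty)W\|$, the bound used in [1]. To see this, drop the vanishing activations, multiply $w_i$ by $(\|\sigma_i'\|_\infty/L)^{1/2}$, and rescale the argument of $\psi_i$ accordingly. For $L=\infty$, we allow all proper, lower-semicontinuous convex profiles and set $\sigma_i=\partial\psi_i$.

We have $x^*=\operatorname{prox}_R(y)$ whenever
$$y=x^*+W^Tv^*,\qquad v^*\in\sigma(Wx^*).\tag{4}$$
Such a vector $v^*$ exists for every $y$ if the profiles are finite, or if they are polyhedral and $R$ is proper. A denoiser $D$ has *error at most $\varepsilon$* if
$$\|D(y)-x^*\|\le\varepsilon\|v^*\|\quad\text{whenever (4) holds.}$$
The splines implemented in [1] are bounded, so that this estimate is then uniform in $y$.

Choose any $S$ with $W^TW+S^TS=I$, for instance $S=(I-W^TW)^{1/2}$. Stack $W$ and $S$ into a matrix $U$, give the new rows the zero profile, and pad $v^*$ with zeros. With $z^*=Ux^*$, we obtain
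$$U^TU=I,\qquad y=x^*+U^Tv^*,\qquad v^*\in\sigma(z^*).\tag{5}$$
Section IV shows that $S$ never has to be computed.

### B. Activation Functions

Let $a,b>0$ and $b'=b+2a/L$. Each real number can be written in exactly one way as $az+bv$ with $v\in\sigma_i(z)$, since this amounts to evaluating the proximal operator of $(b/a)\psi_i$. We define the pointwise activation $\rho_{a,b}$ by
$$\rho_{a,b}(az+bv)=az-b'v,\qquad v\in\sigma(z).\tag{6}$$
It is the identity on the added rows. If $\sigma_i$ is a linear spline, then the $i$th component of $\rho_{a,b}$ is a linear spline with the same number of knots.

**Lemma II.1.** *The activation $\rho_{a,b}$ is 1-Lipschitz.*

*Proof.* Let $(\Delta z,\Delta v)$ be the difference of two points of the graph of $\sigma_i$. Then
$$(a\Delta z+b\Delta v)^2-(a\Delta z-b'\Delta v)^2=2a(b+b')\,\Delta v\,(\Delta z-\Delta v/L)\ge0.\qquad\square$$

### C. Network with Skip Connections

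Set $a_0=0$, $b_0=1$, and
$$a_{k+1}=a_k+2b_k,\qquad b_{k+1}=b_k+2a_{k+1}/L.\tag{7}$$
Starting from $n_0=0$, define
$$n_{k+1}=\rho_{a_{k+1},b_k}\big((2UU^T-I)n_k+2b_kUy\big),\qquad A_t(y)=\frac{U^Tn_t+b_ty}{a_t+b_t}.\tag{8}$$

### D. Plain Network

Fix $t\ge1$. The plain network has its own coefficients $b_k=\tan\theta_k$, with $\theta_k\in(0,\pi/2)$. They solve the discrete pendulum equation
$$\phi_{k+1}=\phi_k+2\theta_k,\qquad b_{k+1}=b_k+\tfrac2L\sin\phi_{k+1},\qquad \phi_0=0,\quad\phi_{t+1}=\pi.\tag{9}$$

To see that a solution exists, run the recursion from $b_0\ge0$ with $|\sin|$ in place of $\sin$. The angle $\phi_{t+1}$ is continuous in $b_0$, vanishes for $b_0=0$, and is at least $\pi$ for $b_0=\tan\frac{\pi}{2t+2}$. It therefore equals $\pi$ for some
$$0<b_0\le\tan\frac{\pi}{2t+2}.\tag{10}$$
The angles then increase from $0$ to $\pi$, so the absolute value can be removed.

The linear layers act on pairs formed by a feature vector and an image:
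$$C_k=\begin{pmatrix}2\cos^2\theta_k\,UU^T-I&\sin2\theta_k\,U\\-\sin2\theta_k\,U^T&\cos2\theta_k\,I\end{pmatrix},\qquad k=0,\dots,t.$$
Let $\rho_k$ apply $\rho_{\sin\phi_k,\,b_{k-1}}$ to the feature vector and leave the image unchanged. With $Ey=(0,y)$, set
$$N_t=-E^TC_t\circ\rho_t\circ C_{t-1}\circ\cdots\circ\rho_1\circ C_0E,\qquad B_t=\tfrac12(\mathrm{Id}+N_t).\tag{11}$$
With the square-root choice of $S$, the width is $p+2d$ for every $t$.

## III. Characterization of the Optimal Error

### A. Accuracy of the Networks

Both proofs exhibit an ideal run that returns $x^*$ exactly. Its initial state differs from the actual one by a multiple of $v^*$, and no layer can enlarge this difference.

**Theorem III.1.** *For every model in $\mathcal R_L$ and every $t\ge1$, the denoiser $A_t$ has error at most $\varepsilon_t$. It is averaged with $\beta=a_t/(a_t+b_t)$, and $\beta\le1-(1+L)^{-1/2}$.*

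*Proof.* Let $n_k^*=a_kz^*-b_kv^*$. By (5),
$$(2UU^T-I)n_k^*+2b_kUy=a_{k+1}z^*+b_kv^*.$$
Together with (6), this shows that $(n_k^*)$ obeys the recursion in (8). The matrix $2UU^T-I$ is orthogonal, so Lemma II.1 gives
$$\|n_t-n_t^*\|\le\|n_0-n_0^*\|=\|v^*\|.$$
Since $U^Tn_t^*+b_ty=(a_t+b_t)x^*$, the error is at most $1/(a_t+b_t)$.

The solution of (7) is
$$a_k=\frac{\sinh 2kh}{\sinh h\cosh h},\qquad b_k=\frac{\cosh((2k+1)h)}{\cosh h},$$
with $a_k=2k$ and $b_k=1$ for $L=\infty$. Hence $a_t+b_t=1/\varepsilon_t$.

By induction, the map $y\mapsto n_k$ is $a_k$-Lipschitz. Thus (8) expresses $A_t$ as an averaged map with the stated $\beta$. Finally, $1-\beta=b_t\varepsilon_t\ge\tanh h=(1+L)^{-1/2}$. $\square$

For large $L$ and $t$, this value of $\beta$ is close to 1. The plain network reaches $\beta=1/2$ at almost no cost in accuracy.

**Theorem III.2.** *For every model in $\mathcal R_L$ and every $t\ge1$, the layers $C_k$ are orthogonal and $B_t$ is half-averaged. Its error is at most*

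1. *$\frac12\tan\frac{\pi}{2t+2}\le\frac\pi2\cdot\frac1{2t+1}$ for every $L\in(0,\infty]$;*
2. *$2\varepsilon_t$ for every $L\in[2,\infty]$.*

*Proof.* On $\ker U^T\times\{0\}$, the layer $C_k$ equals $-I$. The orthogonal complement consists of the pairs $(Uq,r)$, and there $C_k$ rotates $(q,r)$ by the angle $2\theta_k$. So $C_k$ is orthogonal and $N_t$ is nonexpansive.

*Step 1: the error is at most $b_0/2$.* For all $x$ and $v$,
$$C_k\binom{\sin\phi_k\,Ux}{\cos\phi_k\,x}=\binom{\sin\phi_{k+1}\,Ux}{\cos\phi_{k+1}\,x},\qquad C_k\binom{-b_kv}{U^Tv}=\binom{b_kv}{U^Tv}.$$
The second identity uses $2b_k\cos^2\theta_k=\sin2\theta_k$ and $b_k\sin2\theta_k+\cos2\theta_k=1$. By (6) and (9), the states
$$\xi_k=\big(\sin\phi_k\,z^*-b_kv^*,\ \cos\phi_k\,x^*+U^Tv^*\big)$$
therefore satisfy $\xi_{k+1}=\rho_{k+1}(C_k\xi_k)$ for $k<t$. Since $\phi_{t+1}=\pi$,
$$-E^TC_t\xi_t=x^*-U^Tv^*=2x^*-y.$$
The initial state $\xi_0=(-b_0v^*,y)$ is at distance $b_0\|v^*\|$ from $Ey$. It follows that $\|N_t(y)-(2x^*-y)\|\le b_0\|v^*\|$, as claimed.

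The first bound in Item 1 now follows from (10). With $\theta=\pi/(2t+2)\le\pi/4$, the second reads $\theta\cot\theta\ge1-\theta/\pi$. This holds at $0$ and $\pi/4$, and in between by concavity. It remains to prove Item 2 for $2\le L<\infty$.

*Step 2: a conserved quantity.* Define $\Gamma_k$ by
$$1-2\Gamma_k=\frac{\cos(\phi_k+\theta_k)}{\cos\theta_k}=\cos\phi_k-b_k\sin\phi_k=\cos\phi_{k+1}+b_k\sin\phi_{k+1}.$$
Then $\Gamma_0=0$ and
$$2(\Gamma_k-\Gamma_{k-1})=(b_k+b_{k-1})\sin\phi_k=\tfrac L2(b_k^2-b_{k-1}^2).$$
Consequently,
$$b_k^2-4\Gamma_k/L=b_0^2,\qquad k=0,\dots,t.\tag{12}$$

*Step 3: comparison with a linear recursion.* Let $\kappa=\cosh h$, so that $\kappa^2=1+1/L$. Define $0=f_0<f_1<\dots<f_{t+1}=1$ by
$$\tan\frac{\phi_k}2=\frac{2\kappa f_k}{1-f_k^2}.$$
For a fixed $k\le t$, put $m=f_kf_{k+1}$ and $J=(f_{k+1}-f_k)^2-4m/L<1$. Also put
$$Z=(1-f_k^2)(1-f_{k+1}^2)+4\kappa^2m=(1+m)^2-J>0.$$
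The addition formulas give
$$b_k=\frac{2\kappa(f_{k+1}-f_k)(1+m)}{Z},\qquad \Gamma_k=\frac{4\kappa^2m}{Z}.$$
Substitution into (12) yields
$$b_0^2Z^2=4\kappa^2J\big((1+m)^2+4m/L\big).$$
In particular $J>0$, and so $Z\ge(1+m)^2(1-J)$. Since $L\ge2$, we also have $(1+m)^2+4m/L\le(1+m)^4$. Therefore
$$\frac{J}{(1-J)^2}\ge\frac{b_0^2}{4\kappa^2}=\frac{f_1^2}{(1-f_1^2)^2},$$
which means that $J\ge f_1^2$. We solve this quadratic inequality for $f_{k+1}>f_k$, using $\cosh2h=1+2/L$:
$$f_{k+1}\ge f_k\cosh2h+\sqrt{f_k^2\sinh^22h+f_1^2}.$$
By induction, $f_k\ge f_1\sinh(2kh)/\sinh 2h$.

*Step 4: the constant.* Write $u_j=\sinh jh$ and $n=2t$. From $f_{t+1}=1$ we get $f_1\le u_2/u_{n+2}$. Since $u_{n+2}^2-u_2^2=u_nu_{n+4}$,
$$\frac{b_0}2=\frac{\kappa f_1}{1-f_1^2}\le\frac{2\kappa^2u_1u_{n+2}}{u_nu_{n+4}}.$$
This is at most $2\varepsilon_t=2u_1/u_{n+1}$ provided that $\kappa^2u_{n+1}/u_n\le u_{n+4}/u_{n+2}$.

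Let $q=\coth nh$. As $n+2\le2n$, we have $2\coth((n+2)h)\ge q+1/q$. Hence
$$\kappa^2\frac{u_{n+1}}{u_n}=\kappa^3+\kappa^2u_1q,\qquad\frac{u_{n+4}}{u_{n+2}}\ge2\kappa^2-1+\kappa u_1\Big(q+\frac1q\Big).$$
We compare the terms using $\kappa^2\le3/2\le\kappa+1$. First,
$$2\kappa^2-1-\kappa^3=(\kappa-1)(1+\kappa-\kappa^2)\ge0.$$
Second, $(\kappa-1)q^2\le(\kappa-1)\coth^2h=\kappa^2/(\kappa+1)\le1$, so that $\kappa q\le q+1/q$. This proves Item 2. $\square$

For finite $L$, we have $\varepsilon_{t+j}\le e^{-2jh}\varepsilon_t$. The factor 2 is thus offset by $\lceil(\ln2)/(2h)\rceil$ additional layers, whatever the target accuracy.

### B. Lower Bounds

We now show that $\varepsilon_t$ cannot be improved, even for quadratic profiles and without any stability requirement. Let $L<\infty$, and set $s_j=\cos\frac{j\pi}{2t+1}$ and $g_j=s_j^2$ for $j=0,\dots,t$.

**Lemma III.3.** *There are weights $\mu_j>0$ with sum 1 such that*
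$$\sum_j\mu_jg_jP(g_j)^2\ge\varepsilon_t^2$$
*for every real polynomial $P$ of degree at most $t$ with $P(-1/L)=1$.*

*Proof.* Lagrange interpolation gives $P(-1/L)=\sum_j\ell_jP(g_j)$, where the $\ell_j$ are nonzero and alternate in sign. Write the Chebyshev polynomial as $T_{2t+1}(s)=sP_0(s^2)$. Then $P_0(g_j)=(-1)^j/s_j$ and $|P_0(-1/L)|=1/\varepsilon_t$. Hence the weights $\mu_j=\varepsilon_t|\ell_j|/s_j$ sum to 1. For an admissible $P$, we obtain $\varepsilon_t\le\sum_j\mu_js_j|P(g_j)|$, and we conclude by the Cauchy–Schwarz inequality. $\square$

**Theorem III.4.** *Let $L<\infty$ and $t\ge1$.*

1. *Let $d,p\ge2t+2$. Consider a deterministic algorithm that knows $y$ and the profiles, and that accesses $W$ through at most $t$ adaptive products with $W$ and at most $t$ with $W^T$. Its worst-case error on $\mathcal R_L$ is at least $\varepsilon_t$.*
2. *Let $d$ be a multiple of $4t+2$, let $(Wx)_i=(x_{i+1}-x_i)/2$ with periodic indices, and let $\psi_i(z)=Lz^2/2$. Every measurable denoiser whose $i$th output depends only on $y_{i-t},\dots,y_{i+t}$ has error at least $\varepsilon_t$.*

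*Proof.* 1) Set $\Sigma=\operatorname{diag}(s_j)$, $v=(\sqrt{\mu_j})_j$, and $c=-(\Sigma^2+I/L)v$. Gram–Schmidt orthonormalization of $(\Sigma^{2j+1}c)_{j=0}^t$ and of $(\Sigma^{2j}c)_{j=0}^t$ gives bases $(e_j)$ and $(e_j')$ of $\mathbb R^{t+1}$. They satisfy
$$\Sigma e_j'\in\operatorname{span}(e_0,\dots,e_j),\qquad \Sigma e_{j-1}\in\operatorname{span}(e_0',\dots,e_j').\tag{13}$$
Take $y=0$, $W=V'\Sigma V^T$, and $\sigma(z)=L(z-V'c)$, where $V$ and $V'$ are isometries into $\mathbb R^d$ and $\mathbb R^p$. Then (4) holds with $x^*=-V\Sigma v$ and $v^*=V'v$, and $\|v^*\|=1$.

We choose the isometries while the algorithm runs. First fix $V'e_0'$, which determines the profiles. At the $k$th product with $W^T$, fix $Ve_{k-1}$ and $V'e_k'$. Each is taken orthogonal to the previously fixed columns and to all vectors submitted so far in its space, including the current query. By (13), every answer depends only on columns that are already fixed.

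We may assume that all $t$ products with $W^T$ are used. At the end, choose $Ve_t$ in the same way and also orthogonal to the output. The dimensions allow all these choices. The error is then at least $|\langle\Sigma v,e_t\rangle|$, which is the distance from $\Sigma v$ to $\operatorname{span}(e_0,\dots,e_{t-1})$. This distance equals $\|\Sigma P(\Sigma^2)v\|$ for some $P$ as in Lemma III.3, so it is at least $\varepsilon_t$.

2) The frequency response of $W^TW$ is $g=\sin^2(\omega/2)$. It equals $g_j$ at the grid frequency $\omega_j=\pi-2\pi j/(2t+1)$. Let $y$ be a centered stationary Gaussian signal with spectral mass $M$ at $0$ and total mass $\mu_j(1+Lg_j)^2/(L^2g_j)$ at $\pm\omega_j$. Since $x^*=(I+LW^TW)^{-1}y$ and $v^*=LWx^*$, we have $\mathbb E\|v^*\|^2=d$.

The best mean-square estimate of $x_i^*$ from $y_{i-t},\dots,y_{i+t}$ is linear, and it can be taken symmetric. Its frequency response is then a polynomial $Q(g)$ of degree at most $t$. An error bound $\varepsilon$ therefore implies
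$$\varepsilon^2\ge\min_Q\Big(M(Q(0)-1)^2+\sum_j\mu_j\frac{((1+Lg_j)Q(g_j)-1)^2}{L^2g_j}\Big).$$
The sum is coercive in $Q$, so letting $M\to\infty$ enforces $Q(0)=1$. Lemma III.3 then applies to $P(g)=((1+Lg)Q(g)-1)/(Lg)$. $\square$

Since $\mathcal R_L\subset\mathcal R_\infty$, letting $L\to\infty$ gives the worst-case bound $1/(2t+1)$ on $\mathcal R_\infty$ in both settings. Item 2 covers every convolutional network with the given receptive field, whatever its width and weights.

## IV. Implementation

### A. Evaluation with the Original Filters

Every feature vector that leaves an activation has the form $Uq+(m,0)$, with $q\in\mathbb R^d$ and $m\in\mathbb R^p$. Indeed, $U^T$ maps such a vector to $g=q+W^Tm$. The next linear layer produces $Uq'-(m,0)$ for some $q'$, and the activation leaves the added rows unchanged. This gives the following procedure.

> **Algorithm 1: Evaluation of $B_t(y)$**
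>
> Set $q=0$, $m=0$, $r=y$. For $k=0,\dots,t$:
>
> 1. $g\leftarrow q+W^Tm$
> 2. $(q,r)\leftarrow(2\cos^2\theta_k\,g-q+\sin2\theta_k\,r,\ \ \cos2\theta_k\,r-\sin2\theta_k\,g)$
> 3. if $k<t$, then $m\leftarrow\rho_{\sin\phi_{k+1},\,b_k}(Wq-m)-Wq$
>
> Return $(y-r)/2$.

For $A_t$, use the coefficients (7), replace Line 2 by $q\leftarrow2g-q+2b_ky$, use $\rho_{a_{k+1},b_k}$ in Line 3, and return $(g+b_ty)/(a_t+b_t)$.

Since $m=0$ initially, both denoisers use $t$ products with $W$ and $t$ with $W^T$. This is the cost of $t$ gradient steps. For the finite-difference filter, their receptive field has radius $t$. They thus belong to both classes of Theorem III.4, and the optimal worst-case error in each class is exactly $\varepsilon_t$.

### B. Convolutional Layers

Suppose that $W$ is a bank of $N_C$ periodic convolutions. With the square-root completion, (11) is a convolutional network with $N_C+2$ channels, whose kernels may have full support.

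Finite kernels are available if the filters $h_i$ have finite support and $\sum_i|\hat h_i|^2<1$ on the frequency torus. Indeed, every strictly positive trigonometric polynomial in several variables is a finite sum of squared moduli of polynomials [14]. Applied to $1-\sum_i|\hat h_i|^2$, this yields a finite filter bank $S$ that depends neither on $t$ nor on the image size. By Algorithm 1, the denoiser is the same for every completion.

### C. Nonsmooth Profiles

For $L=\infty$, all angles $\theta_k$ equal $\pi/(2t+2)$, so that the linear layers share their weights. For $t=1$, we recover the tight-frame shrinkage $B_1=U^T\circ\operatorname{prox}_\psi\circ\,U$. Larger depths lead from this shrinkage to the proximal denoiser.

If the profiles are indicators of half-lines, then every nonlinear unit is an absolute value up to sign and biases. In this case, $N_t$ approximates the reflection across a polyhedron at the rate $O(1/t)$ and with constant width.

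Lemma II.1 also holds, with inner products, for convex profiles that act on groups of channels. Theorems III.1 and III.2 thus extend to isotropic total variation if groupwise activations are allowed.

## V. Connections to Other Reconstruction Approaches

### A. Plug-and-Play

The next result carries the stability estimate of [1, Prop. III.2] over to finite depth. The argument for half-averaged maps is known [2].

**Corollary V.1.** *Let $D=B_t$ if $L\ge2$ and $D=A_t$ otherwise. Then $D$ is half-averaged and has error at most $2\varepsilon_t$. For any forward matrix $H$ and any $\tau>0$, fixed points $x_j=D(x_j-\tau H^T(Hx_j-y_j))$, $j=1,2$, satisfy $\|Hx_1-Hx_2\|\le\|y_1-y_2\|$.*

*Proof.* The first claim follows from Theorems III.1 and III.2. For a half-averaged map, the differences of $D$ and of $\mathrm{Id}-D$ have a nonnegative inner product. At the two fixed points, this gives
$$\langle H(x_1-x_2),\,y_1-y_2-H(x_1-x_2)\rangle\ge0,$$
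and the Cauchy–Schwarz inequality concludes the proof. $\square$

### B. Multi-Gradient-Step Denoisers

The $t$-step denoiser $G_t(y)=x_t$ of [1] is given by $x_0=y$ and
$$x_{k+1}=x_k-\alpha(x_k-y+\nabla R(x_k)).$$
Here, as in [1, Prop. V.1], we work with a bound $\Lambda$ on the true Lipschitz constant of $\nabla R$, which can be smaller than $L$. Averagedness is stated there for $\alpha\le2/(2+\Lambda)$ and left open up to $2/(1+\Lambda)$. The threshold lies strictly between these values. The proof uses quadratic estimates of the kind found in the contractivity theory of Runge–Kutta methods [15].

**Proposition V.2.** *Let $\alpha,\Lambda>0$. Consider the denoisers $G_t$ for all $t\ge1$ and all regularizers (2) with linear-spline activations and $\operatorname{Lip}(\nabla R)\le\Lambda$.*

1. *If $\alpha\le(1+2\Lambda)/(1+\Lambda)^2$, then they are all $\frac{\Lambda}{1+\Lambda}$-averaged. Otherwise, one of them, on $\mathbb R^2$, is not nonexpansive.*
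2. *For $\Lambda\ge1$, they are all half-averaged if and only if $\alpha\le1-\Lambda/4$.*

*Proof.* Take two inputs with difference $e$. Let $r_k$ and $g_k$ be the corresponding differences of $y-x_k$ and of $\nabla R(x_k)$, so that
$$r_0=0,\qquad r_{k+1}=(1-\alpha)r_k+\alpha g_k.\tag{14}$$
The property
$$\langle e,r_t\rangle\ge c\|r_t\|^2\tag{15}$$
means that $G_t$ is nonexpansive for $c=1/2$, and that it is $\frac1{2c}$-averaged for $c>1/2$. We relate it to the scalar inequality
$$(1-\alpha)cr^2+\alpha(rg+g^2/\Lambda)\ge c\big((1-\alpha)r+\alpha g\big)^2\quad\text{for all }r,g\in\mathbb R.\tag{16}$$
The difference of its two sides is $\alpha$ times the quadratic form
$$c(1-\alpha)r^2+\big(1-2c(1-\alpha)\big)rg+(1/\Lambda-c\alpha)g^2.$$
For $c>0$, inequality (16) is therefore equivalent to
$$\alpha<1\quad\text{and}\quad4(1-\alpha)\,c\,(1+1/\Lambda-c)\ge1.\tag{17}$$

*Sufficiency.* Cocoercivity of $\nabla R$ gives $\langle e-r_k,g_k\rangle\ge\|g_k\|^2/\Lambda$. Hence
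$$\langle e,r_{k+1}\rangle\ge(1-\alpha)\langle e,r_k\rangle+\alpha\big(\langle r_k,g_k\rangle+\|g_k\|^2/\Lambda\big).$$
Applying (16) in each coordinate proves (15) by induction.

*Prescribing the Hessians.* We claim that any symmetric $2\times2$ matrices $0\prec M_k\prec\Lambda I$, $k<t$, occur as the Hessians of an admissible $R$ along some run.

Choose $y\ne0$ and a small $\gamma>0$ such that $F_k=M_k-\gamma I\succ0$ and such that the iterates $x_k$ for the regularizer $\gamma\|x\|^2/2$ are distinct. For an integer $n\ge2$, let
$$w_{k,i}=\sqrt{2/n}\,F_k^{1/2}\big(\cos(\omega+i\pi/n),\ \sin(\omega+i\pi/n)\big)^T,\qquad i=1,\dots,n.$$
Then $\sum_iw_{k,i}w_{k,i}^T=F_k$. Pick $\omega$ such that $w_{k,i}^T(x_j-x_k)\ne0$ for $j\ne k$. Let $\chi$ be an odd linear spline with small support, with slope 1 near the origin, and with all slopes in $[-\nu,1]$, where $\nu=\gamma/(t\Lambda)$. Define
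$$\nabla R(x)=\gamma x+\sum_{k,i}w_{k,i}\,\chi\big(w_{k,i}^T(x-x_k)\big).$$

Adding the slope $\nu$ to each ridge makes it increasing, and the remaining linear part $\gamma I-\nu\sum_kF_k$ is positive semidefinite. So $R$ has the form (2). If the support of $\chi$ is small enough, then $\nabla R(x)=\gamma x+F_k(x-x_k)$ near $x_k$. The iterates are thus unchanged and the Hessians are the $M_k$.

Two ridges with the same $k$ are active together only near $x_k$. At any point, at most one $k$ therefore has more than one active ridge. This gives
$$\operatorname{Lip}(\nabla R)\le\max_k\|M_k\|+2t\Lambda/n\le\Lambda$$
for large $n$, and proves the claim.

*Necessity.* Suppose that (15) always holds, with $c\ge1/2$. Take arbitrary real numbers $g_k$ and define real $r_k$ by (14). For $\eta\ge0$, put
$$\zeta_k=r_kg_k+g_k^2/\Lambda+\eta,\qquad s_0^\eta=0,\qquad s_{k+1}^\eta=(1-\alpha)s_k^\eta+\alpha\zeta_k.$$
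For $\eta>0$ and small $\delta>0$, the vectors $d_k=(1-\delta^2s_k^\eta,-\delta r_k)$ and $d_k'=(\delta^2\zeta_k,\delta g_k)$ satisfy
$$\langle d_k,d_k'\rangle-\|d_k'\|^2/\Lambda=\eta\delta^2+O(\delta^4)>0.$$
Equivalently, $\|d_k'-\frac\Lambda2d_k\|<\frac\Lambda2\|d_k\|$. Adding a scaled reflection to $\frac\Lambda2I$ then gives a symmetric $M_k$ with $0\prec M_k\prec\Lambda I$ and $M_kd_k=d_k'$.

For the regularizer constructed above, the derivative of $\mathrm{Id}-G_t$ at $y$ in the direction $(1,0)$ is $(\delta^2s_t^\eta,\delta r_t)$. Property (15) gives $s_t^\eta\ge cr_t^2$. Letting $\eta\to0$ yields $s_t^0\ge cr_t^2$.

Let $c^*\ge c$ be the infimum of $s_t^0$ over all $t$ and all sequences with $r_t=1$. Scale a nearly minimizing sequence by $r$ and append the value $g$. In the limit, this gives (16) with $c^*$ in place of $c$ whenever $(1-\alpha)r+\alpha g\ne0$, and hence always by continuity.

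We have shown that (15) always holds if and only if (17) holds for some $c^*\ge c$. The product $c(1+1/\Lambda-c)$ is maximal at $c=(1+1/\Lambda)/2>1/2$, where (17) reads $(1-\alpha)(1+1/\Lambda)^2\ge1$. This is Item 1. For $\Lambda\ge1$, the product decreases on $[1,\infty)$, so Item 2 is the case $c=1$. $\square$

In particular, for $\Lambda\ge4$, no stepsize makes all the $G_t$ half-averaged, although $\operatorname{prox}_R$ is half-averaged.

The gap in accuracy can be large as well. Take $W=1$ and $\sigma(z)=\operatorname{clip}(100z)$, so that $L=\Lambda=100$. For large $y$, the error of $G_t$ is $(1-\alpha)^t$. At $t=50$, this exceeds $0.36$ for every stepsize allowed by Item 1. At the same cost, $B_{50}$ has error below $2\cdot10^{-5}$ on all of $\mathcal R_{100}$.

## VI. Conclusion

Layerwise Lipschitz constraints cost little in the approximation of convex-ridge denoisers. An averaged network with skip connections attains the exact optimal error. A plain half-averaged network loses at most a factor of 2 for $L\ge2$, and at most $\pi/2$ for $L=\infty$. We do not know the best constants under the half-averaged constraint.

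These results concern representation. They use 1-Lipschitz spline activations, as in [2], whereas the baseline of [1] uses PReLU activations, and they do not show that training finds the weights in (11). Since those weights are explicit, a trained CRR-NN could serve to initialize a constrained deep network, which could then be fine-tuned with its guarantees intact.
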